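\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\ZZ{\mathbb Z}\def\TT{\mathbb T}\def\C{\mathbb C}\def\R{\mathbb R}
\def\PP{\mathbf P}\def\EE{\mathbf E}\def\Ind{\mathbb I}
\def\T{\mathcal T}\def\HH{\mathcal H}\def\K{\mathcal K}\def\U{\mathcal U}
\def\o{\omega}\def\O{\Omega}\def\e{\varepsilon}
\DeclareMathOperator{\Dim}{Dim}\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator*{\esssup}{ess\,sup}
\title{The number of continuations of a bounded signal with an unknown spectral gap and randomly missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper counts the signals from $\ell_\infty$ that agree with an incomplete record of the past and have an open spectral gap of measure at least $\O$ at an unknown location. Suppose that the values are lost independently with probability $\mu>0$. Then, almost surely, the largest possible number of such signals is unbounded for $\O\le2\pi\mu$. For $\O>2\pi\mu$, it is the integer part of $2\pi(1-\mu)/(\O-2\pi\mu)$, provided that this ratio is not an integer. Apart from cases of equality, we also determine which families of gaps, each a finite union of arcs, can be confused with each other. The upper bound extends to all stationary loss processes, with $\mu$ the essential supremum of the loss probability given the remote past. It is sharp, in the same sense, when the remote past is trivial or the losses are driven by an irreducible finite Markov chain.
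\end{abstract}

\section{Introduction}
A bounded discrete time signal with a known spectral gap is determined by its past, and finitely many missing values do no harm. Dokuchaev \cite{D} considered the case where only the measure $\O$ of the gap is known. Theorem 5 there bounds the number of ways to fill in a finite set of missing values by $\lfloor2\pi/\O\rfloor$. The reason is that different completions must have disjoint gaps.

What becomes of this count if a positive fraction $\mu$ of all values is lost? Now the gaps of two different completions can overlap, in up to a fraction $\mu$ of the circle. Comparing completions in pairs gives no bound when $\O\le2\pi\sqrt\mu$, since infinitely many sets of measure $\O$ can then have overlaps that small. We show that, for independent losses, the number stays finite for all $\O>2\pi\mu$, and that $2\pi/\O$ has to be replaced by
\begin{equation}\label{kappa}
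\kappa:=\frac{2\pi(1-\mu)}{\O-2\pi\mu}.
\end{equation}
Moreover, it suffices to observe the past. The signals and their gaps may be chosen after the losses are known.

The closest results in sampling theory concern uniqueness. For a known spectrum, stable sampling requires the Landau rate \cite{L}. For an unknown spectrum, it requires twice this rate; see Mishali and Eldar \cite{ME}, and \cite{FB} for the origin of the problem. There are deterministic sets that are uniqueness sets for all spectra of measure below their density; see Olevskii and Ulanovskii \cite{OU}, Matei and Meyer \cite{MM}, and Bertolini et al.\ \cite{BFLT}. These statements compare two signals. Our results treat any number of signals and describe the range between the Landau rate and its double.

In coding theory, the counterpart of \eqref{kappa} is the generalized Singleton bound of Shangguan and Tamo \cite{ST}. It is attained by generic Reed--Solomon codes \cite{BGM} and, approximately, by folded ones \cite{CZ}. Lists of sparse representations in finite dimensions were studied in \cite{AGNR}. We borrow a partition argument from Chen and Zhang \cite{CZ} and a choice of inner product from the theory of Brascamp--Lieb inequalities \cite{BCCT}. The main additional step is to show that the values which the observations leave free depend only on the remote past of the loss process. This permits an exact dimension count.

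Section \ref{SecS} describes the setting, Section \ref{SecM} states the results, and Section \ref{SecP} contains the proofs.

\subsection*{Some notations}
Let $\TT:=\R/2\pi\ZZ$, and let $m$ be the Lebesgue measure on $\TT$ divided by $2\pi$. We write $[n]:=\{1,\dots,n\}$, $|B|$ for the cardinality of $B$, and $\Ind$ for the indicator function. The orthogonal projection onto a subspace $H$ is $P_H$. A sequence is rapidly decreasing if it is $O(|t|^{-k})$ for every $k$.

\section{Spectral gaps and random losses}\label{SecS}
As in \cite{D}, the spectrum of $x\in\ell_\infty$ is the functional
\[
\langle X,f\rangle=\sum_{t\in\ZZ}x(t)\widehat f_t
\]
on absolutely convergent series $f(\o)=\sum_t\widehat f_te^{i\o t}$. For $x\in\ell_2$, it is the function $X(\o)=\sum_tx(t)e^{-i\o t}$.

\begin{definition}
An open set $D\subset\TT$ is a spectral gap of $x\in\ell_\infty$ if $\langle X,f\rangle=0$ for all smooth $f$ with support in $D$. For $\O\in(0,2\pi)$, let $\U(\O)$ be the set of all $x\in\ell_\infty$ having a spectral gap $D$ with $2\pi\,m(D)\ge\O$.
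\end{definition}
An open gap in the sense of \cite{D} is a gap in this sense, and the two notions agree on $\ell_2$. The number of arcs in a gap is not restricted.

The set $M\subset\ZZ$ of missing times is random and stationary, i.e., $M-1$ has the same distribution as $M$. The set of observed times is $\Lambda:=\ZZ\setminus M$.

\begin{definition}
The remote past $\T$ is the intersection, over $t_0\in\ZZ$, of the completed $\sigma$-algebras generated by $M\cap(-\infty,t_0]$. The loss rate is
\[
\mu:=\esssup\PP(0\in M\mid\T).
\]
\end{definition}

We have two classes of examples in mind.
\begin{itemize}
\item[(a)] \emph{Trivial remote past.} Here $\mu=\PP(0\in M)$. This class includes independent losses and the bursts of losses produced by an aperiodic irreducible finite Markov chain.
\item[(b)] \emph{Markov losses.} Here $M=\{t:\xi_t\in A\}$, where $\xi$ is a stationary irreducible finite Markov chain of any period $q$, and $A$ is a set of states. The remote past of $\xi$ is generated by the cyclic class of $\xi_0$ \cite{BF}. The probability of $0\in M$ given this class equals the frequency of $M$ along $-q,-2q,\dots$, so it is $\T$-measurable. Hence $\mu$ is the largest frequency of $M$ in a residue class modulo $q$.
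\end{itemize}

\section{The main results}\label{SecM}
In each theorem below, one event of probability one serves for all signals, gaps, $n$, and $\O$.

\subsection{Gaps that can be confused}
For Borel sets $D_1,\dots,D_n\subset\TT$ and non-empty $B\subset[n]$, let
\[
\Delta(B):=\mu(|B|-1)-\sum_{i\in B}m(D_i)+m\Big(\bigcup_{i\in B}D_i\Big).
\]
Note that $\Delta(B)=0$ if $|B|=1$.

\begin{theorem}\label{Th1}
Let $M$ be any stationary random set. Then the following holds almost surely. If distinct signals $x_1,\dots,x_n\in\ell_\infty$ have spectral gaps $D_1,\dots,D_n$ and coincide on $\Lambda\cap(-\infty,t_0]$ for some $t_0$, then $\Delta(B)\ge0$ for all non-empty $B\subset[n]$.
\end{theorem}

\begin{theorem}\label{Th2}
Let the remote past be trivial. Then the following holds almost surely. If $D_1,\dots,D_n$ are closed sets such that $\Delta(B)>0$ whenever $|B|\ge2$, then there are distinct signals $x_1,\dots,x_n\in\ell_2$ that coincide on all of $\Lambda$ and such that $x_i$ has a spectral gap containing $D_i$.
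\end{theorem}

Thus, for a trivial remote past and for finite unions of arcs, the condition of Theorem \ref{Th1} is necessary, and its strict form is sufficient.

\begin{example}
Let the losses be independent, with $\mu=1/5$. Take three half circles obtained from each other by rotations through $2\pi/3$. For each pair, $\Delta=1/5-1/6>0$, so the two arcs are gaps of distinct signals with the same observations. For the triple, $\Delta=2/5-1/2<0$, so there are no three such signals.
\end{example}

\subsection{The number of continuations}
Let $N_-(\O)$ be the supremum of the number of distinct signals from $\U(\O)$ that coincide on $\Lambda\cap(-\infty,0]$. Let $N(\O)$ be defined in the same way for signals that coincide on all of $\Lambda$. Clearly, $N(\O)\le N_-(\O)$.

\begin{theorem}\label{Th3}
\begin{enumerate}
\item[(i)] For any stationary $M$, almost surely, $N_-(\O)\le\lfloor\kappa\rfloor$ for all $\O\in(2\pi\mu,2\pi)$, where $\kappa$ is given by \eqref{kappa}.
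\item[(ii)] Let $M$ belong to class (a) or (b), and let $\mu>0$. Then, almost surely, for all $\O\in(0,2\pi)$,
\[
N(\O)=\infty\quad\text{if }\O\le2\pi\mu,\qquad N(\O)\ge\lceil\kappa\rceil-1\quad\text{if }\O>2\pi\mu.
\]
In class (a), these lower bounds are achieved with gaps that are single arcs.
\end{enumerate}
In particular, under the assumptions of (ii), $N(\O)=N_-(\O)=\lfloor\kappa\rfloor$ whenever $\O>2\pi\mu$ and $\kappa$ is not an integer.
\end{theorem}

The bound $\lfloor2\pi/\O\rfloor$ for a finite missing set follows for $\U(\O)$ from the case $M=\emptyset$, after a shift of time.

To compare with sampling theory, let $d=1-\mu$, and let $s=1-\O/2\pi$ be the Landau rate. Then $\kappa=d/(d-s)$. So, in classes (a) and (b), the critical value of $d$ for at most $L$ continuations is
\[
d=(1+1/L)\,s.
\]
The case $L=1$ gives twice the Landau rate. For any $d>s$, at most $\lfloor\kappa\rfloor-1$ further values identify the signal, if their times can be chosen after seeing the record: each value is taken where two remaining candidates differ.

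\begin{example}
Let $\O=0.7\pi$, and let one value in ten be lost on average. If the losses are independent and identically distributed, then $N(\O)=N_-(\O)=3$. If they occur independently with probability $1/5$ at every second time, then $N(\O)=N_-(\O)=5$. If they occur with probability $1/2$ at every fifth time, then $N(\O)=\infty$. (A random phase makes the last two patterns stationary.)
\end{example}

\subsection{Arbitrary sets of missing values}
The lower bound in Theorem \ref{Th3} cannot be avoided by a careful design of the observation times. Let $D^*(\Lambda)$ be the Beurling--Malliavin density of $\Lambda$. We use only the following theorem from \cite{BM}: if $a>2\pi D^*(\Lambda)$, then there is a non-zero $Y\in L_2(0,a)$ such that $\int_0^aY(\o)e^{i\o t}d\o=0$ for all $t\in\Lambda$.

\begin{proposition}\label{Pr}
Let $\Lambda\subset\ZZ$ be any set with $D^*(\Lambda)\le1-\mu$, where $\mu\in(0,1]$. Let $\O\in(0,2\pi)$ and $n(\O-2\pi\mu)<2\pi(1-\mu)$. Then there are $n$ distinct signals from $\ell_2$ that coincide on $\Lambda$, each having a gap that is an arc of length at least $\O$.
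\end{proposition}

\section{Proofs}\label{SecP}
We combine the signals into one vector valued signal. Let $U$ be a finite dimensional complex inner product space. A \emph{pattern} is a family of subspaces $S(\o)\subset U$, $\o\in\TT$, that is constant on each set of a finite Borel partition of $\TT$. For a pattern $S$ and a subspace $V\subset U$, let
\begin{gather*}
\HH(S):=\{y\in\ell_2(\ZZ;U):\ Y(\o)\in S(\o)\text{ a.e.}\},\\
\sigma_S(V):=\int\dim(V\cap S(\o))\,dm,\qquad \phi_S(V):=\sigma_S(V)-(1-\mu)\dim V.
\end{gather*}
The \emph{pattern of the sets} $D_1,\dots,D_n$ is given by
\[
U=\{u\in\C^n:u_n=0\},\qquad S(\o)=\{u\in U:\ u_i=u_j\text{ whenever }\o\in D_i\cap D_j\}.
\]
The first lemma adapts the partition argument of \cite{CZ}.

\begin{lemma}\label{L1}
For the pattern of $D_1,\dots,D_n$, we have $\phi_S(U)=\Delta([n])$. For each subspace $V\subset U$ of dimension $r$, there is a partition of $[n]$ into non-empty sets $B_0,\dots,B_r$ such that
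\[
\phi_S(V)\le\Delta([n])-\sum_{k=0}^r\Delta(B_k).
\]
\end{lemma}

\noindent{\em Proof.} Let $I(\o):=\{i:\o\in D_i\}$ and $e(B):=\int(|I(\o)\cap B|-1)_+\,dm$. Then $\Delta(B)=\mu(|B|-1)-e(B)$. Let $c(\o)$ be the codimension of $V\cap S(\o)$ in $V$, so that $\phi_S(V)=\mu r-\int c\,dm$. For $V=U$, we have $c=(|I|-1)_+$, which gives the first statement.

Let $p_i\in V^*$ be the functional $u\mapsto u_i$. If $I(\o)\ne\emptyset$, then $c(\o)$ is the dimension of the affine hull of $\{p_i\}_{i\in I(\o)}$. The affine hull of all the $p_i$ is $V^*$, so we can select $r+1$ affinely independent points among them. Let $F_k$ be the affine hull of the first $k+1$ selected points, $F_{-1}:=\emptyset$, and $B_k:=\{i:p_i\in F_k\setminus F_{k-1}\}$.

Points $p_i$ with indices from different sets $B_k$ are affinely independent. Hence $c(\o)\ge j-1$ if $I(\o)$ meets $j$ of these sets. Therefore,
\[
(|I(\o)|-1)_+\le c(\o)+\sum_k(|I(\o)\cap B_k|-1)_+.
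\]
Integration gives $\phi_S(V)\le\mu r-e([n])+\sum_ke(B_k)$. This is the required bound, since $\sum_k(|B_k|-1)=n-1-r$. $\Box$

\medskip
The next lemma is a version of the reduction of Brascamp--Lieb data to geometric position; cf.\ \cite{BCCT}.

\begin{lemma}\label{L2}
Let $S$ be a pattern such that $\phi_S(V)<0$ for all subspaces $V\ne0$. Then there are $d'<1-\mu$ and an inner product on $U$ for which $\int P_{S(\o)}\,dm\le d'I$.
\end{lemma}

\noindent{\em Proof.} The ratio $\sigma_S(V)/\dim V$ takes finitely many values. So we can fix $d'<1-\mu$ such that $\sigma_S(V)<d'\dim V$ for all $V\ne0$. Let $S$ take the values $S_a$ on sets of measure $m_a$, and let $r=\dim U$. For operators $0<A\le I$ on $U$, define
\[
f(A):=d'\log\det A-\sum_am_a\log\det A_a,
\]
where $A_a$ is the compression of $A$ to $S_a$; an empty determinant equals $1$.

We show first that $f(A)\to-\infty$ as the least eigenvalue of $A$ tends to zero. Let $\lambda_1\le\dots\le\lambda_r\le1$ be the eigenvalues. It suffices to consider a sequence of operators with $\lambda_1\to0$ whose orthonormal eigenbases converge to a basis $b_1,\dots,b_r$. Let $F_j$ be the span of $b_1,\dots,b_j$, and let
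\[
J_a:=\{j:\ S_a\cap F_j\ne S_a\cap F_{j-1}\}.
\]
The last non-zero coordinate of a non-zero vector of $S_a$ has its index in $J_a$, and $|J_a|=\dim S_a$. Hence the coordinates with indices in $J_a$ map $S_a$ isomorphically onto $\C^{J_a}$. The same is true, uniformly, for bases close to $\{b_j\}$. It follows that, eventually, $\det A_a\ge c\prod_{j\in J_a}\lambda_j$ for some $c>0$.

Put $\lambda_{r+1}:=1$ and $\Gamma_j:=d'j-\sigma_S(F_j)>0$. Summation by parts gives
\[
f(A)\le C+\sum_{j=1}^r\Gamma_j(\log\lambda_j-\log\lambda_{j+1})\le C+(\min_j\Gamma_j)\log\lambda_1\to-\infty.
\]

Thus $f$ attains its maximum at some $A$. Equip $U$ with the inner product $\langle Au,v\rangle$, and use it from now on. For a unit vector $v$ and $\e\in(0,1)$, the quadratic form $\|u\|^2-\e|\langle u,v\rangle|^2$ is also admissible. By maximality,
\[
d'\log(1-\e)-\sum_am_a\log(1-\e\|P_{S_a}v\|^2)\le0.
\]
Dividing by $\e$ and letting $\e\to0$, we obtain $\sum_am_a\|P_{S_a}v\|^2\le d'$. $\Box$

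\medskip
We will use the von Neumann dimension; see, e.g., \cite{Lu}. A uniformly bounded random operator $A=A_M$ on $\ell_2(\ZZ;U)$ is \emph{stationary} if its matrix entries are measurable and $A_M(s,t)=A_{M-t}(s-t,0)$. Let $\Tr A:=\EE\tr A(0,0)$. By the stationarity of $M$, we have $\Tr A^*A=\Tr AA^*$.

A random closed subspace $H$ is stationary if $P_H$ is stationary, and then $\Dim H:=\Tr P_H$. Intersections of stationary subspaces are stationary, and so are their closed images under stationary operators. The dimension is monotone, $\Dim H=0$ only if $H=0$ a.s., and $\Dim\HH(S)=\sigma_S(U)$. For a stationary operator $R$, the polar decomposition of $RP_H$ gives
\begin{equation}\label{rn}
\Dim H=\Dim(H\cap\ker R)+\Dim\overline{RH}.
\end{equation}
Below, $R$ is the multiplication by $\Ind_\Lambda$.

For a pattern $S$, let $\K(M)$ be the linear space of all rapidly decreasing $y\in\HH(S)$ that vanish on $\Lambda\cap(-\infty,t_0]$ for some $t_0=t_0(y)$. Define
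\[
V_t:=\{y(t):y\in\K(M)\},\qquad H:=\{y\in\HH(S):\ y(t)\in V_t\text{ for all }t\}.
\]
Then $V_t(M)=V_0(M-t)$ and $\K(M)\subset H$.

\begin{lemma}\label{L3}
The subspace $V_0$ is $\T$-measurable, and
\[
\Dim\overline{RH}=\EE\big[\Ind_{\{0\in\Lambda\}}\dim V_0\big].
\]
\end{lemma}

\noindent{\em Proof.} {\em Step 1: measurability.} The rapidly decreasing sequences form a Polish space. For an open $O\subset U$, the set $\{M:V_0\cap O\ne\emptyset\}$ is therefore a projection of a Borel set. Hence it is analytic, and so universally measurable. For each $t_0$, it depends only on $M\cap(-\infty,t_0]$. Thus it belongs to $\T$. It follows that $V_0$ is $\T$-measurable and that $H$ is stationary.

{\em Step 2: removing finitely many values.} The space $\K(M)$ is invariant under multiplication by polynomials in $t$. Indeed, the spectrum $Y$ of $y\in\K(M)$ is smooth. If $Y$ belongs to a fixed subspace on some set, then so does $Y'$ at all non-isolated points of this set.

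Let $v\in V_t$, and take $y\in\K(M)$ with $y(t)=v$. Multiply $y$ by a polynomial that equals $1$ at $t$ and vanishes at the integers $s$ with $t_0(y)<s<t$. This gives an element of
\[
H_t:=\{y\in H:\ y=0\text{ on }\Lambda\cap(-\infty,t)\}
\]
with the value $v$ at $t$. Let $\delta_tv$ be the signal equal to $v$ at $t$ and to zero elsewhere. We conclude that
\[
\rho_t:=\min\{\|P_{H_t}\delta_tv\|^2:\ v\in V_t,\ \|v\|=1\}>0.
\]
We set $\rho_t:=1$ if $V_t=0$. The process $\rho_t$ is measurable, and $\rho_t(M)=\rho_0(M-t)$.

{\em Step 3: a determinant bound.} Fix $\rho\in(0,1)$, and let $T:=\{t\in\Lambda:\rho_t\ge\rho\}$. Let $L$ be the stationary subspace of signals that vanish outside $T$ and take values in $V_t$ at each $t\in T$. Let $\Pi$ be the multiplication by $\Ind_{[1,k]}$, and let $G$ be the compression of $P_H$ to $\Pi L$.

Thus $G$ is the Gram matrix of the vectors $P_H\delta_tv$, where $t\in T\cap[1,k]$ and $v$ runs over an orthonormal basis of $V_t$. Order these vectors by increasing $t$. If we subtract from one of them a linear combination of its predecessors, we obtain a vector of the form
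\[
P_H\delta_tv'-\sum_{s\in T,\ s<t}P_H\delta_su_s,\qquad v'\in V_t,\quad\|v'\|\ge1.
\]
Its projection onto $H_t$ is $P_{H_t}\delta_tv'$, so its squared norm is at least $\rho$. By the Gram--Schmidt process, $\det G\ge\rho^{k\dim U}$. Since $0\le G\le I$, for any $\e\in(0,1)$,
\begin{equation}\label{eig}
\text{$G$ has at most }\ k\dim U\,\frac{\log\rho}{\log\e}\ \text{ eigenvalues in }[0,\e].
\end{equation}

{\em Step 4: $L\cap H^\perp=0$ a.s.} Let $Q$ be the projection onto $L\cap H^\perp$, and regard $Q_k:=\Pi Q\Pi$ as an operator on $\Pi L$. Then $0\le Q_k\le I$ and $\EE\tr Q_k=k\Tr Q$. Since $P_HQ=0$, we have, in the Hilbert--Schmidt norm,
\[
\tr(GQ_k)=\|P_H\Pi Q\|_{HS}^2\le\|\Pi Q-Q\Pi\|_{HS}^2.
\]
The expectation of the right hand side is
\[
2\sum_{u\in\ZZ}\min(|u|,k)\,\EE\|Q(u,0)\|_{HS}^2.
\]
This is $o(k)$, because $\sum_u\EE\|Q(u,0)\|_{HS}^2=\Tr Q<\infty$. The inequality $I\le\Ind_{[0,\e]}(G)+G/\e$ and \eqref{eig} now give
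\[
k\Tr Q\le k\dim U\,\frac{\log\rho}{\log\e}+\frac{o(k)}\e.
\]
Letting $k\to\infty$ and then $\e\to0$, we obtain $\Tr Q=0$.

{\em Step 5: conclusion.} By Step 4, $P_LH$ is dense in $L$. Since $P_L=P_LR$, it follows from \eqref{rn} that
\[
\Dim\overline{RH}\ge\Dim L=\EE\big[\Ind_{\{0\in T\}}\dim V_0\big].
\]
Letting $\rho\to0$ gives one of the required inequalities. The other holds because each element of $RH$ vanishes on $M$ and takes values in $V_t$ on $\Lambda$. $\Box$

\begin{lemma}\label{L4}
Let $S$ be a pattern such that $\phi_S(V)<0$ for all $V\ne0$. Then $\K(M)=0$ a.s.
\end{lemma}

\noindent{\em Proof.} The spaces $\K(M)$, $V_t$, and $H$ do not depend on the inner product on $U$, so we may use the one from Lemma \ref{L2}. Let $P$ be the stationary projection that acts as $P_{V_t}$ at each time $t$. Then $P_H=PP_HP\le PP_{\HH(S)}P$. Hence
\[
\Dim H\le\EE\tr\Big(P_{V_0}\int P_{S(\o)}\,dm\;P_{V_0}\Big)\le d'\,\EE\dim V_0.
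\]
On the other hand, by \eqref{rn} and Lemma \ref{L3},
\[
\Dim H\ge\EE\big[\PP(0\in\Lambda\mid\T)\dim V_0\big]\ge(1-\mu)\,\EE\dim V_0.
\]
Since $d'<1-\mu$, we have $V_0=0$ a.s. By stationarity, $V_t=0$ for all $t$ a.s. $\Box$

\medskip
The passage from bounded to rapidly decreasing signals uses a damping that nearly preserves the gaps.

\begin{lemma}\label{L5}
For any $\delta\in(0,\pi)$, there is a rapidly decreasing $g:\ZZ\to\C\setminus\{0\}$ with the following property. If $x\in\ell_\infty$ has a gap $D$ and $[\o-\delta,\o+\delta]\subset D$, then the spectrum of $gx$ vanishes at $\o$.
\end{lemma}

\noindent{\em Proof.} Take a smooth $\psi$ with support in $(-1,1)$ and integral $1$. Let $g(t):=\int\psi(\xi)e^{i\delta'\xi t}d\xi$, where $\delta'\in(0,\delta)$. The Fourier transform of $\psi$ has at most countably many zeros, so we can choose $\delta'$ such that $g$ has no zeros on $\ZZ$. The spectrum of $gx$ at $\o$ equals $\langle X,f\rangle$, where $f(\theta)=\sum_tg(t)e^{i(\theta-\o)t}$. This $f$ is smooth and is supported in $[\o-\delta,\o+\delta]$. $\Box$

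\medskip
We call a set \emph{rational} if it is a finite union of open arcs with endpoints in $2\pi\mathbb Q$. There are countably many tuples of rational sets.

\medskip
\noindent{\em Proof of Theorem \ref{Th1}.} Call a tuple of $n$ sets \emph{critical} if $\Delta([n])<0$ and $\Delta(B)\ge0$ for all non-empty proper subsets $B$. If $V\ne0$, then all the sets $B_k$ in Lemma \ref{L1} are proper. So the pattern of a critical tuple satisfies the assumption of Lemma \ref{L4}. Therefore, almost surely, $\K(M)=0$ for the patterns of all critical tuples of rational sets. Fix such an $M$.

Suppose that the signals $x_i$ and the gaps $D_i$ are as in the theorem, and that $\Delta(B)<0$ for some $B$. Choose rational sets $D_i'$ with closures in $D_i$, and with $m(D_i\setminus D_i')$ so small that this inequality persists. Pass to a minimal subset of indices on which $\Delta<0$, and relabel. We may then assume that $(D_1',\dots,D_n')$ is critical; in particular, $n\ge2$.

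By Lemma \ref{L5} with a small $\delta$, the spectrum of $gx_i$ vanishes on $D_i'$. Hence
\[
y:=g\cdot(x_1-x_n,\dots,x_{n-1}-x_n,0)
\]
belongs to $\K(M)$ for the pattern of the sets $D_i'$. Thus $y=0$. Since $g$ has no zeros, $x_1=x_n$, which is a contradiction. $\Box$

\medskip
\noindent{\em Proof of Theorem \ref{Th2}.} Closed sets can be enlarged to rational sets with an arbitrarily small change of measure, and this preserves the strict inequalities. So it suffices to prove the conclusion almost surely for one fixed tuple of rational sets $D_1,\dots,D_n$, $n\ge2$, such that
\[
\eta:=\min_{|B|\ge2}\Delta(B)>0.
\]
Let $S$ be its pattern. If $V\ne U$, then the partition in Lemma \ref{L1} has fewer than $n$ parts, so one of them has at least two elements. Hence
\begin{equation}\label{strict}
\phi_S(V)\le\phi_S(U)-\eta\qquad\text{for all }V\ne U.
\end{equation}

Let $S^+$ be the pattern of the $2\delta$-neighbourhoods of the sets $D_i$, so that $S^+(\o)\subset S(\o)$. Choose $\delta$ so small that $\phi_{S^+}(U)>\phi_S(U)-\eta$. Let $Z:=\HH(S^+)\cap\ker R$. The range of $R$ has dimension $(1-\mu)\dim U$. So, by \eqref{rn},
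\begin{equation}\label{low}
\Dim Z\ge\phi_{S^+}(U)>\phi_S(U)-\eta.
\end{equation}

Let $W\subset U$ be the span of all values $y(t)$, where $y\in Z$ and $t\in\ZZ$. It is the range of $\sum_t2^{-|t|}P_Z(t,t)$, so it is measurable. It is also invariant under shifts of $M$. A process with a trivial remote past is ergodic, so $W$ is a.s.\ constant.

Now form $\K(M)$, $V_t$, and $H$ for the pattern $S(\o)\cap W$. Clearly, $V_t\subset W$. By Lemma \ref{L3} and the triviality of $\T$, all the $V_t$ are a.s.\ equal to one non-random subspace $V$. If $y\in Z$, then Lemma \ref{L5}, applied to the differences $y_i-y_j$, shows that $gy\in\K(M)$. So all values of $y$ lie in $V$. Hence $V=W$, $H=\HH(S\cap W)$, and $Z\subset H\cap\ker R$. By \eqref{rn} and Lemma \ref{L3},
\[
\Dim Z\le\sigma_S(W)-(1-\mu)\dim W=\phi_S(W).
\]
Together with \eqref{strict} and \eqref{low}, this implies that $W=U$.

It follows that, a.s., for each pair $i\ne j$, the subspace $\{y\in Z:y_i=y_j\}$ is proper. A complex vector space is not a finite union of proper subspaces. So there is $y\in Z$ with distinct components $y_1,\dots,y_n$.

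Since $Y_i=Y_j$ a.e.\ on $D_i\cap D_j$, there is $Y_0\in L_2(\TT)$ that equals $Y_i$ a.e.\ on $D_i$ for each $i$. Let $y_0$ be the corresponding signal. Then the signals $x_i:=y_i-y_0$ are distinct, have the gaps $D_i$, and all equal $-y_0$ on $\Lambda$. $\Box$

\medskip
\noindent{\em Proof of Theorem \ref{Th3}.} Let $w:=\O/2\pi$. For $n$ distinct signals from $\U(\O)$ that coincide on the observed past, Theorem \ref{Th1} gives
\[
0\le\Delta([n])\le\mu(n-1)-nw+1.
\]
Thus $n(w-\mu)\le1-\mu$, which proves (i).

For (ii), it suffices to construct $n$ signals whenever $n\ge2$ and $n(w-\mu)<1-\mu$.

Consider class (a). Take closed arcs $D_i$ with $m(D_i)=w$ and with initial points $2\pi i/n$. Let $|B|=k\ge2$. If the arcs indexed by $B$ cover $\TT$, then
\[
\Delta(B)=1-\mu-k(w-\mu)>0.
\]
Otherwise, their union has measure at least $w+(k-1)\min(w,1/n)$, and
\[
\Delta(B)\ge(k-1)\min(\mu,\ \mu-w+1/n)>0.
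\]
Hence Theorem \ref{Th2} provides the required signals.

Consider class (b), and condition on the cyclic class of $\xi_0$. Choose a residue $a$ modulo $q$ along which the frequency of $M$ equals $\mu$. The chain $\{\xi_{a+qt}\}_{t\in\ZZ}$ is stationary, irreducible, and aperiodic on its cyclic class. So $M':=\{t:a+qt\in M\}$ belongs to class (a) and has the loss rate $\mu$.

Take the signals $x_i'$ just constructed for $M'$. Put $x_i(a+qt):=x_i'(t)$, and $x_i:=0$ outside $a+q\ZZ$. These signals are distinct and coincide on $\Lambda$. Since $X_i(\o)=e^{-ia\o}X_i'(q\o)$, the measures of their gaps are unchanged. $\Box$

\medskip
\noindent{\em Proof of Proposition \ref{Pr}.} The assumption on $n$ means that $2\pi(1-\mu)(n-1)/n<2\pi-\O$. Choose $a\in(2\pi(1-\mu),2\pi)$ such that $a(n-1)/n<2\pi-\O$, and let $h:=a/n$. Take $Y\in L_2(0,a)$ from the Beurling--Malliavin theorem, extended by zero to $\R$. The signal $y(t):=\int Y(\o)e^{i\o t}d\o$ vanishes on $\Lambda$. It does not vanish on all of $\ZZ$, since $a<2\pi$.

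For $1\le j\le n-1$ and $0\le k\le n-1$, define
\begin{gather*}
Y_j(\o):=2^jY(\o-jh+a),\\
X_k:=\Ind_{[0,\infty)}\sum_{j\le k}Y_j-\Ind_{(-\infty,0)}\sum_{j>k}Y_j,\qquad x_k(t):=\int X_k(\o)e^{i\o t}d\o.
\end{gather*}
The function $X_k$ is supported in $[(k+1)h-a,\,kh]$. This interval has the length $a-h<2\pi-\O$, so $x_k$ has the required gap. For $l<k$,
\[
x_k(t)-x_l(t)=y(t)\sum_{l<j\le k}2^je^{i(jh-a)t}.
\]
The sum is never zero, since its last term dominates the others. Hence the signals $x_k$ are distinct and coincide on $\Lambda$. $\Box$

\section{Concluding remarks and further research}
\begin{enumerate}
\item The cases of equality are not settled here. If $\kappa$ is an integer, Theorem \ref{Th3} leaves the two values $\kappa-1$ and $\kappa$. If the gaps are required to have measure strictly greater than $\O>2\pi\mu$, the same proof gives exactly $\lceil\kappa\rceil-1$ under the assumptions of part (ii).
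\item The openness of the gaps matters. For merely measurable gaps, Theorem \ref{Th1} fails already for two signals, by Theorem 2.5 of \cite{OU} on random subsets of $\ZZ$; see also the discussion in \cite{BFLT}.
\item We have not treated the wider classes of \cite{D}, where the spectrum has an additional singular measure or only its real or imaginary part has a gap.
\item Theorem \ref{Th1} gives no information if a non-empty $M$ is determined by its remote past, since then $\mu=1$. We do not claim that the bound of Theorem \ref{Th3}(i) is sharp outside classes (a) and (b).
\item The results concern exact observations of an infinite past. It would be useful to know how the list of continuations can be approximated from a finite noisy record.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AGNR} M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, A. Rudra. Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190.
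\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. Geom. Funct. Anal. 17 (2008), 1343--1415.
\bibitem{BFLT} S. Bertolini, E. Florit-Simon, L. Liehr, M. A. Taylor. Universal completeness of exponentials. arXiv:2609.20805.
\bibitem{BM} A. Beurling, P. Malliavin. On the closure of characters and the zeros of entire functions. Acta Math. 118 (1967), 79--93.
\bibitem{BF} D. Blackwell, D. Freedman. The tail $\sigma$-field of a Markov chain and a theorem of Orey. Ann. Math. Statist. 35 (1964), 1291--1295.
\bibitem{BGM} J. Brakensiek, S. Gopi, V. Makam. Generic Reed--Solomon codes achieve list-decoding capacity. Proc. STOC 2023.
\bibitem{CZ} Y. Chen, Z. Zhang. Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. arXiv:2408.15925.
\bibitem{D} N. Dokuchaev. Spectral representation of two-sided signals from $\ell_\infty$ and applications to signal processing. arXiv preprint, 2023; revised 2024.
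\bibitem{FB} P. Feng, Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. Proc. ICASSP 1996.
\bibitem{L} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 117 (1967), 37--52.
\bibitem{Lu} W. L\"uck. $L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory. Springer, 2002.
\bibitem{MM} B. Matei, Y. Meyer. Simple quasicrystals are sets of stable sampling. Complex Var. Elliptic Equ. 55 (2010), 947--964.
\bibitem{ME} M. Mishali, Y. C. Eldar. Blind multiband signal reconstruction: compressed sensing for analog signals. IEEE Trans. Signal Process. 57 (2009), 993--1009.
\bibitem{OU} A. Olevskii, A. Ulanovskii. Universal sampling and interpolation of band-limited signals. Geom. Funct. Anal. 18 (2008), 1029--1052.
\bibitem{ST} C. Shangguan, I. Tamo. Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius. Proc. STOC 2020.
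\end{thebibliography}
\end{document}
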